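# A CONVEXITY DICHOTOMY FOR MULTIFACILITY LOCATION IN FINITE-DIMENSIONAL PROPER GEODESIC SPACES

Claude

*Autonomous unpublished manuscript*

We study the location of several interacting facilities in a fixed proper geodesic metric space of finite dimension. We show that the difficulty of the problem is decided by whether the space has a conical bicombing, which is a convex choice of shortest paths. If it has one, every problem whose objective and constraints are convex and nondecreasing in the distances is equivalent to a convex program. For a fixed finite set of existing locations and any fixed tolerance, the attainable distances are then approximated by a linear system of linear size. If it has none, even the unconstrained minimization of a weighted sum of distances is NP-hard to approximate. When upper bounds on distances are allowed, the same dichotomy holds without the assumption on dimension. The proof shows that a problem with exactly two optimal solutions either leads to an encoding of the maximum cut problem, or gives rise to modular lattices in which a third optimal solution can be constructed.

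*Subject classifications:* Facilities/equipment planning: continuous location. Programming: convexity, computational complexity.

---

Facilities that communicate with one another are easy to locate on a tree or in a normed space, and hard to locate on a general network. Tansel, Francis and Lowe (1983) asked what accounts for the tractability of trees. Dearing, Francis and Lowe (1976) had supplied part of an answer by proving that many location problems on trees are convex. Erkut, Francis, Lowe and Tamir (1989), henceforth EFLT, supplied another part. They took the distances as variables, and found that the attainable upper bounds on distances in a tree form a polyhedron. Both results give sufficient conditions for tractability. Our purpose is to show that, in a large class of spaces, convexity in the distance variables is also necessary.

Let $(M,d)$ be a metric space. Throughout, $M$ is *proper* (closed balls are compact) and *geodesic* (any two points are joined by a path whose length is their distance). Dimension means covering dimension. Finite networks, finite-dimensional normed spaces, complete Riemannian manifolds, and connected polyhedral regions with shortest path distances are all proper geodesic spaces of finite dimension.

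A *pattern* consists of existing facilities at points $v_1,\dots,v_m$, a number $n$ of new facilities, and $H$ *links*, each joining a new facility to another facility. We assume that a chain of links leads from every new facility to an existing one. For locations $X=(x_1,\dots,x_n)\in M^n$, let $D_h(X)$ be the distance between the ends of link $h$, and let $D(X)$ be the vector of these distances. The monotonic problem of EFLT, posed in $M$ with nondecreasing functions $f_i$, is the following.

**Problem PM**

Minimize $f_0(D(X))$ subject to finitely many constraints $f_i(D(X))\le 0$.

A special case is the multimedian problem, with weights $c\ge0$ and limits $L\ge 0$ that may be infinite.

**Problem PMM**

Minimize $c^TD(X)$ subject to $D(X)\le L$.

We write **PU** for the unconstrained multimedian problem, in which all limits are infinite. It is also called the multifacility Weber problem.

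A *conical bicombing* assigns to each pair $x,y\in M$ a constant speed shortest path $\sigma_{xy}:[0,1]\to M$ from $x$ to $y$, in such a way that

$$d(\sigma_{xy}(t),\sigma_{x'y'}(t))\le(1-t)\,d(x,x')+t\,d(y,y'). \tag{1}$$

Our main result (Theorem 3) is that this notion separates the easy spaces from the hard ones. If $M$ has a conical bicombing, then **PM** with convex functions is equivalent to a convex program. For a fixed tolerance and a fixed finite set of existing locations, its polyhedral cases are then solved approximately by linear programming. If $M$ has no conical bicombing, then **PMM** is NP-hard to approximate, and so is **PU** provided $M$ has finite dimension. Thus, in finite dimension and unless P = NP, **PU** can be efficiently approximated only when every convex monotonic problem has a convex formulation.

The closest earlier work concerns finite metric spaces, where **PU** is the minimum 0-extension problem. Kolen (1982) proved it NP-hard on general networks, and Chepoi (1996) solved it on median graphs. Karzanov (1998, 2004) proved it NP-hard for every finite metric that is not orientable modular, and Hirai (2016) solved all the remaining cases. Dvořák and Kolmogorov (2021) extended the classification to allow terms that attract a facility to a pair of points. Thapper and Živný (2016) proved that a finite-valued constraint problem on a finite domain is either solved by its basic linear relaxation or NP-hard.

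These results do not pass to a continuum by discretization. The Euclidean plane is convex, although each of its noncollinear finite subsets is hard by Karzanov's theorem. Moreover, the tractable finite metrics owe their tractability to submodularity, and their attainable distance vectors do not form convex sets. Our main task is to show that submodularity produces no such nonconvex cases among geodesic spaces of finite dimension.

For continuous spaces, the literature we know of gives sufficient conditions and relaxations. Conical bicombings exist in convex subsets of normed spaces, in CAT(0) spaces and in injective spaces (see Descombes and Lang 2015). They also exist in CAT(0) cube complexes with any $\ell^p$ metric (Haettel, Hoda and Petyt 2023). Weinmann, Demaret and Storath (2014) minimize sums of distances in Cartan–Hadamard manifolds. The transport relaxation used below is that of Chekuri et al. (2004). Lellmann et al. (2013) use a related relaxation on manifolds. For finite metrics, Manokaran et al. (2008) convert its gaps into hardness under the Unique Games Conjecture, which we do not assume.

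The paper is organized as follows. Section 1 gives the convex formulation, and shows that it fails exactly when some instance of **PU** has just two optimal solutions. Section 2 examines what such an instance can be used to enforce. Section 3 contains the main construction, one estimate for which is deferred to the Appendix. Section 4 proves the dichotomy, and Section 5 gives examples.

## 1. An Equivalent Convex Programming Problem

For a given pattern, let

$$\mathcal Z=\{Z: D(X)\le Z\text{ for some }X\in M^n\}.$$

As EFLT observed, monotonicity makes **PM** equivalent to minimizing $f_0(Z)$ subject to $f_i(Z)\le0$ and $Z\in\mathcal Z$. On a tree, $\mathcal Z$ is described by the separation conditions of Francis, Lowe and Ratliff (1978). We need a replacement for these conditions.

For finitely supported probability measures $\mu,\nu$ on $M$, let $W(\mu,\nu)$ be the optimal value of the transportation problem with supplies $\mu$, demands $\nu$ and costs $d$. Assign to each existing facility the unit mass $\delta_{v_i}$. We say that $Z$ satisfies the *transport conditions* if such measures can be assigned to the new facilities so that $W\le z_h$ across every link $h$. Every $Z\in\mathcal Z$ satisfies these conditions. They define a convex set, because $W$ is jointly convex.

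We use the following result of Es-Sahib and Heinich (1999), Navas (2013) and Descombes (2016). See Basso (2020, Theorem 2.7) for this form.

**Barycenter Theorem.** *If a complete metric space has a conical bicombing, there is a map $\beta$ from its finitely supported probability measures to its points with $\beta(\delta_x)=x$ and $d(\beta(\mu),\beta(\nu))\le W(\mu,\nu)$.*

Write $\rho(X,Y)=\sum_jd(x_j,y_j)$ and $s^+=\max\{s,0\}$. For fixed $P$, the function $\rho(\cdot,P)$ is itself an objective function of **PU**.

**Theorem 1.** *For a proper geodesic space $M$, the following are equivalent.*

*(a) $M$ has a conical bicombing.*

*(b) For every pattern, $\mathcal Z$ is the set defined by the transport conditions.*

*(c) For every pattern, $\mathcal Z$ is convex.*

*(d) No instance of* **PU** *has exactly two optimal solutions.*

**Proof.** To see that (a) implies (b), place each new facility at the barycenter of its measure. Clearly (b) implies (c).

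(c) ⇒ (a). Let $S\subset M$ be finite. Take an existing facility at each point of $S$, a new facility for each $(x,y)\in S^2$, and all possible links. One location vector places facility $(x,y)$ at $x$, and another places it at $y$. Averaging their distance vectors and using (c), we get points $m(x,y)$ with

$$d(m(x,y),m(x',y'))\le\tfrac12d(x,x')+\tfrac12d(y,y').$$

The links to existing facilities show that $m(x,y)$ is a midpoint of $x$ and $y$. Sets of midpoints are compact, so Tychonoff's theorem gives such a map $m$ on all of $M^2$. Define $\sigma_{xy}$ at dyadic rationals by repeated bisection with $m$. By induction it has constant speed $d(x,y)$ and satisfies (1). Extend it by continuity.

(a) ⇒ (d). If $P\ne Q$ are optimal, then by (1) so is $(\sigma_{p_jq_j}(t))_j$ for every $t$.

(d) ⇒ (c). Suppose $Z$ lies in the convex hull of $\mathcal Z$ but not in $\mathcal Z$. Let $P$ minimize

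$$\Psi(X)=\tfrac12\sum_h\big((D_h(X)-z_h)^+\big)^2,$$

which has compact sublevel sets. Put $c_h=(D_h(P)-z_h)^+$ and $F=c^TD$. Then $F(P)-c^TZ=\sum c_h^2>0$. Since $Z$ is in the convex hull, some $X$ has $F(X)\le c^TZ<F(P)$.

The derivative of $\frac12(s^+)^2$ is 1-Lipschitz, so

$$0\le\Psi(X)-\Psi(P)\le F(X)-F(P)+\tfrac H2\rho(X,P)^2 .$$

The ratio $(F(P)-F(X))/\rho(X,P)$ is therefore at most $H\rho(X,P)/2$. It is also at most $F(P)/\rho(X,P)$. Hence it has a maximum $\kappa>0$, attained on a compact set $K$ that does not contain $P$. The minimizers of $F+\kappa\rho(\cdot,P)$ are exactly $P$ and the members of $K$. Let $Q$ be a member of $K$ nearest to $P$. Then

$$F+\kappa\rho(\cdot,P)+\big[\rho(\cdot,P)+\rho(\cdot,Q)\big]$$

is minimized at $P$ and $Q$ only, which contradicts (d). ∎

## 2. Switches and the Lattices They Span

A problem with two optimal solutions acts as a binary variable. We now study what can be built from it. The method of building new costs by adding old ones and minimizing over auxiliary variables comes from valued constraint satisfaction (Cohen et al. 2006).

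We treat two settings together. In the *unconstrained setting*, a *cost function* is a function $c^TD$ with $c\ge0$, for any pattern. In the *constrained setting*, it is a function $\sum_hc_h(D_h-l_h)^+$ with $c_h,l_h\ge0$. A cost function attains its minimum over any subset of its variables. This is because facilities not tied to a fixed location by positive weights can be placed together at one point.

Let $\mathcal C_n$ consist of the uniform limits on $M^n$ of functions $\min_YF(X,Y)+\text{constant}$, where $F$ is a cost function. These classes are closed under sums, nonnegative multiples, permuting or adding variables, and taking infima over variables. Call a nonempty compact set $A\subset M^n$ *enforceable* if $\rho(\cdot,A)\in\mathcal C_n$. Call $f$ *coercive* if $f\ge\lambda\rho(\cdot,X^0)-C$ for some $\lambda>0$, $X^0$ and $C$.

**Enforcement Lemma.** *The following sets are enforceable:*

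*(i) the set of minimizers of a coercive $f\in\mathcal C_n$;*

*(ii) products, coordinate permutations and projections of enforceable sets;*

*(iii) the set of minimizers of a cost function over an enforceable set.*

**Proof.** (i) Assume $\min f=0$, let $A$ be the set of minimizers, and let $\eta>0$. By continuity, properness and coercivity, $f/\rho(\cdot,A)$ is bounded away from zero where $\rho(\cdot,A)\ge\eta$. Thus $Kf\ge\rho(\cdot,A)-\eta$ for large $K$. Then $\inf_Y[\rho(X,Y)+Kf(Y)]$ lies between $\rho(X,A)-\eta$ and $\rho(X,A)$.

(ii) Add the distance functions, permute their variables, or minimize over some variables.

(iii) If $F$ is a cost function with Lipschitz constant $\Lambda$, apply (i) to $F+(\Lambda+1)\rho(\cdot,A)$. ∎

In particular, each *interval* $I(x,y)=\{z:d(x,z)+d(z,y)=d(x,y)\}$ is enforceable. We shall often use the fact that $y\in I(x,z)$ and $z\in I(x,w)$ imply $y\in I(x,w)$ and $z\in I(y,w)$.

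A *switch* is an ordered pair $(a,b)$ of distinct points such that $\{a,b\}$ is enforceable. Any function of $u\in\{a,b\}$ is, up to a constant, a nonnegative multiple of $d(u,a)$ or of $d(u,b)$. We may therefore include such functions in the cost when we use (iii).

For switches, write $(a,b)\sim(a',b')$ if $\{(a,a'),(b,b')\}$ is enforceable. This relation is symmetric, and is preserved when both pairs are reversed. It is reflexive, as is seen by minimizing $d$ over $\{a,b\}^2$. It is also transitive: take the product of the two sets, minimize the distance between the two middle coordinates, and project.

An *inverter* is a switch with $(a,b)\sim(b,a)$. Inverters will give hardness in Section 4. We first need two ways of producing equivalent switches.

**Coupling Lemma.** *If $(a,b)$ and $(a',b')$ are switches and $d(a,a')+d(b,b')<d(a,b')+d(b,a')$, then $(a,b)\sim(a',b')$.*

**Proof.** Add to $d(u,u')$ a function of $u$ and a function of $u'$, so that the sum vanishes at $(a,a')$ and $(b,b')$ and takes equal values at $(a,b')$ and $(b,a')$. The hypothesis makes this common value positive. ∎

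**Transfer Lemma.** *Let $(a,b)$ be a switch, and let $y\ne z$ be points of an enforceable set $A\subset M$. If $y\in I(a,z)$ and $A\cap I(z,b)=\{z\}$, then $(y,z)$ is a switch and $(y,z)\sim(a,b)$.*

**Proof.** Minimize $d(x,u)+d(x,z)-d(z,u)$ over $(x,u)\in A\times\{a,b\}$. The minimizers are the pairs with $x\in I(z,u)$. They include $(y,a)$, and the only one with $u=b$ is $(z,b)$. Over this set minimize $d(x,y)+\varphi(u)$, where $\varphi(a)=d(y,z)$ and $\varphi(b)=0$. What remains is $\{(y,a),(z,b)\}$. ∎

Taking $A=I(a,z)$, we find that for every switch $(a,b)$,

$$z\in I(a,b),\quad y\in I(a,z),\quad y\ne z\quad\Longrightarrow\quad(y,z)\sim(a,b). \tag{2}$$

*For the rest of this section we assume that there is no inverter.* The structure that follows is a continuous counterpart of the modularity and orientability found by Karzanov (1998).

**Gate Lemma.** *If $(a,b)$ is a switch or $a=b$, then for every $z\in M$ there is a point $g(z)\in I(a,b)$ such that*

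$$d(z,x)=d(z,g(z))+d(g(z),x)\quad\text{for all }x\in I(a,b). \tag{3}$$

**Proof.** Call a point of $I(a,b)\cap I(z,a)\cap I(z,b)$ a *median* of $z,a,b$. We first show that there is exactly one. Everything is trivial if $a=b$, so assume $a\ne b$.

Let $w$ be a point of $I(z,a)\cap I(z,b)$ farthest from $z$. Then $I(w,a)\cap I(w,b)=\{w\}$. Suppose $w\notin I(a,b)$. The Transfer Lemma with $A=I(a,w)$ gives $(a,w)\sim(a,b)$, and by symmetry $(b,w)\sim(b,a)$. Since $d(a,b)<d(a,w)+d(w,b)$, the Coupling Lemma gives $(a,w)\sim(b,w)$. This makes $(a,b)$ an inverter. Hence $w$ is a median.

Suppose $w\ne w'$ are both medians. They have the same distances to $z$, $a$ and $b$, so $w\ne a,b$. Let $z'$ be a point of $I(z,w)\cap I(z,w')$ farthest from $z$. Then

$$I(z',w)\cap I(z',w')=\{z'\},\qquad w'\in I(z',a)\cap I(z',b).$$

Also $z'\ne w'$, because $d(z',w)=d(z',w')$. Apply the Transfer Lemma, with $A=I(w',z')$, to the switches $(a,w)$ and $(b,w)$ supplied by (2). We get

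$$(a,b)\sim(a,w)\sim(w',z')\sim(b,w)\sim(b,a),$$

which is again an inverter. So the median is unique, and we call it $g(z)$.

Now let $x\in I(a,b)$. By (2), there are medians $w_1$ of $z,a,x$ and $w_2$ of $z,x,b$. The points $a,w_1,x,w_2,b$ lie in this order on a shortest path, so there is also a median $w_3$ of $z,w_1,w_2$. It lies in each of $I(a,b)$, $I(z,a)$, $I(z,b)$ and $I(z,x)$. Hence $g(z)=w_3\in I(z,x)$, which is (3). ∎

We call $g(z)$ the *gate* of $z$. By (3) and the triangle inequality,

$$d(z,g(z))+d(g(z),g(z'))\le d(z,z')+d(z',g(z')).$$

Adding the symmetric inequality shows that $g$ is 1-Lipschitz.

On $I(a,b)$ define the *rank* $r(x)=d(a,x)$, and write $x\le y$ if $x\in I(a,y)$. This is a partial order. For $x\le y$ we have $d(x,y)=r(y)-r(x)$ and $I(x,y)=\{w:x\le w\le y\}$. Exchanging $a$ and $b$ reverses the order.

**Lattice Lemma.** *For a switch $(a,b)$, the set $I(a,b)$ is a modular lattice. Its operations are 1-Lipschitz in each argument, and*

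$$r(x\vee y)+r(x\wedge y)=r(x)+r(y),\qquad x\wedge y\in I(x,y). \tag{4}$$

**Proof.** Let $w$ be the gate of $y$ in $I(a,x)$. Then $w\le x$, and $w\in I(y,a)$ gives $w\le y$. If $w'\le x,y$, then $w\in I(y,w')$, so $w'\le w$. Thus $w=x\wedge y$, and it is a 1-Lipschitz function of $y$. Since $w\in I(x,y)$,

$$d(x,y)=r(x)+r(y)-2r(x\wedge y).$$

Exchanging $a$ and $b$ gives joins, with $d(x,y)=2r(x\vee y)-r(x)-r(y)$. This proves (4).

Modularity follows as in Birkhoff (1967). For $x\le z$ we have $x\vee(y\wedge z)\le(x\vee y)\wedge z$, and by (4) the two sides have equal rank. ∎

Fix a switch $(a_0,b_0)$. A *block* $[a,b]$ is an interval $I(a,b)$, ordered as above, with $a=b$ or $(a,b)\sim(a_0,b_0)$. By (2), any points $p\le q$ of a block define a *subblock* $[p,q]$, which is a sublattice. An *isomorphism* of blocks is an isometric bijection that takes least element to least element. It preserves rank, order and the lattice operations.

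The next lemma is an ordered form of a theorem of Dress and Scharlau (1987) on gated sets.

**Parallel Lemma.** *Any blocks $B=[a,b]$ and $B'=[a',b']$ have subblocks $[p,q]$ and $[p',q']$, with an isomorphism between them that moves every point the same distance $\Delta$, such that*

$$d(a,a')=d(a,p)+\Delta+d(p',a'),\qquad d(b,b')=d(b,q)+\Delta+d(q',b'). \tag{5}$$

**Proof.** Let $g$ and $g'$ be the gate maps of $B$ and $B'$. We first show that $g$ is nondecreasing on $B'$. Let $x'\le y'$, and put $x=g(x')$, $y=g(y')$ and $w=x\wedge y$. Suppose $w\ne x$, so that $x'\neq y'$. By (3) and (4),

$$d(x',w)=d(x',x)+d(x,w),\qquad d(y',x)=d(y',w)+d(w,x).$$

The Coupling Lemma gives $(x',y')\sim(x,w)$, whereas (2) gives $(x',y')\sim(w,x)$. This produces an inverter. Hence $x\le y$. Likewise $g'$ is nondecreasing on $B$.

Put $p=g(a')$, $q=g(b')$, $p'=g'(a)$ and $q'=g'(b)$. Monotonicity gives $p\le q$, $p'\le q'$ and $p'\le g'(p)$. On the other hand, $g'(p)\in I(p,a')\subset I(a,a')$ and $p'\in I(a,g'(p))$. Thus $g'(p)\in I(p',a')$, that is, $g'(p)\le p'$. Hence $g'(p)=p'$ and

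$$d(a,a')=d(a,p)+d(p,p')+d(p',a').$$

By symmetry $g(p')=p$, and the corresponding statements hold for $q,q',b,b'$.

Computing $d(p,q')$ and $d(p',q)$ from each end by (3) gives

$$d(p,p')+d(p',q')=d(q,q')+d(p,q),\qquad d(p,p')+d(p,q)=d(q,q')+d(p',q').$$

So $d(p,p')=d(q,q')$, which we call $\Delta$, and $d(p,q)=d(p',q')$. This proves (5).

Let $x\in[p,q]$. Then $g'(x)\in[p',q']$, and (3) gives

$$2d(x,g'(x))+d(p',q')=d(x,p')+d(x,q')=2\Delta+d(p,q).$$

Thus $g'$ moves each point of $[p,q]$ by $\Delta$. Likewise $g$ moves each point of $[p',q']$ by $\Delta$. Applying (3) with $z=g'(x)$ now yields $g(g'(x))=x$, and the other composition is treated in the same way. Mutually inverse 1-Lipschitz maps are isometries. ∎

With distance constraints available, blocks are much simpler.

**Segment Lemma.** *In the constrained setting, the rank is injective on each block.*

**Proof.** Suppose $x\ne y$ in $[a,b]$ have the same rank $s$. Then $x\ne a,b$. The set $A$ of points of rank $s$ is enforceable, because it is the set of minimizers over $I(a,b)$ of

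$$(d(\cdot,a)-s)^++(d(\cdot,b)-d(a,b)+s)^+.$$

Also $A\cap I(y,a)=A\cap I(y,b)=\{y\}$. The Transfer Lemma, applied to the switches $(x,a)$ and $(x,b)$, gives

$$(b,a)\sim(x,a)\sim(x,y)\sim(x,b)\sim(a,b),$$

which is an inverter. ∎

## 3. The Finite-Dimensional Case: A Third Optimal Solution

We continue to assume that there is no inverter. We also assume the following for some integer $k\ge1$:

$$\text{no block contains a homeomorphic copy of }[0,1]^{k+1}. \tag{6}$$

For a block $B=[a,b]$, let $\chi_B(t)=a$ for $t<0$ and $\chi_B(t)=b$ for $t\ge0$. This describes a facility that jumps at time zero. We shall replace all such jumps by continuous motions, without increasing the time integral of any distance.

The motion in each block will minimize an energy. This idea is adapted from the weight filtrations that Haiden, Katzarkov, Kontsevich and Pandit (2017) define in modular lattices of finite length. Their admissible filtrations are defined by complemented intervals, which are not available here. We need a class of paths that is closed under the lattice operations and yet contains no jumps in its closure.

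Define the *terms* of all blocks simultaneously, as maps $\mathbb R^N\to B$ for varying $N$, by three rules.

i. Every nondecreasing 1-Lipschitz map $\mathbb R\to B$ is a term of $B$.

ii. If $\phi$ and $\psi$ are terms of $B$, then so are $\phi(s)\vee\psi(t)$ and $\phi(s)\wedge\psi(t)$, where $s$ and $t$ are disjoint lists of variables.

iii. Let $\theta$ be an isomorphism from a subblock $U$ of $B$ onto a subblock of $B'$. If $\phi$ is a term of $B$ with values in $U$, then $\theta\circ\phi$ is a term of $B'$.

Each term is nondecreasing and 1-Lipschitz in each variable. Its *diagonal* $t\mapsto\phi(t,\dots,t)$ obeys a bound that does not depend on the number of variables.

**Speed Lemma.** *Under (6), the diagonal of every term is $k$-Lipschitz.*

The proof is in the Appendix. Let $\Gamma(B)$ be the closure, under locally uniform convergence, of the set of diagonals of terms of $B$. Its members are nondecreasing and $k$-Lipschitz, so it is compact and metrizable. It is closed under time shifts, joins and meets. An isomorphism from $B$ to $B'$ carries $\Gamma(B)$ onto $\Gamma(B')$.

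For a subblock $U=[p,q]$ of $B$, the set $\Gamma(U)$ consists exactly of the members of $\Gamma(B)$ with values in $U$. This follows from rule iii, once each approximating diagonal $\gamma$ is replaced by $(\gamma\vee p)\wedge q$.

**Motion Lemma.** *Suppose there is no inverter and (6) holds. One can choose in every block $B=[a,b]$ a continuous path $\gamma_B:\mathbb R\to B$, tending to $a$ at $-\infty$ and to $b$ at $+\infty$, so that for all blocks $B,B'$ the integral*

$$J(B,B')=\int_{\mathbb R}\big[d(\gamma_B(t),\gamma_{B'}(t))-d(\chi_B(t),\chi_{B'}(t))\big]\,dt$$

*converges absolutely and is at most zero.*

**Proof.** For $\gamma\in\Gamma(B)$ put

$$e_\gamma(t)=r(\chi_B(t))-r(\gamma(t)),\qquad E_B(\gamma)=\int_{\mathbb R}t\,e_\gamma(t)\,dt .$$

The function $e_\gamma$ is unchanged if ranks are measured in a larger block. The integrand equals $|t|\,d(\gamma(t),\chi_B(t))$, so $E_B$ is nonnegative and, by Fatou's lemma, lower semicontinuous. A unit speed shortest path from $a$ to $b$, extended by constants, has finite energy. Hence the minimizers of $E_B$ form a nonempty compact set. For a minimizer, $|e_\gamma|$ is integrable and is monotone on each half line, so $\gamma$ has the required limits.

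Shifting $\gamma$ by $s$ changes its energy to

$$E_B(\gamma(\cdot-s))=E_B(\gamma)+s\int e_\gamma\,dt+\tfrac12s^2d(a,b).$$

Therefore every minimizer is balanced:

$$\int e_\gamma\,dt=0. \tag{7}$$

We next compare minimizers, in the manner of Topkis (1978). Let $B_1=[p_1,q_1]$ and $B_2=[p_2,q_2]$ be subblocks of one block, with $p_1\le p_2$ and $q_1\le q_2$. If $\gamma_i\in\Gamma(B_i)$, then $\gamma_1\wedge\gamma_2\in\Gamma(B_1)$ and $\gamma_1\vee\gamma_2\in\Gamma(B_2)$. By (4),

$$E_{B_1}(\gamma_1\wedge\gamma_2)+E_{B_2}(\gamma_1\vee\gamma_2)=E_{B_1}(\gamma_1)+E_{B_2}(\gamma_2).$$

So if $\gamma_1$ and $\gamma_2$ are minimizers, then $\gamma_1\wedge\gamma_2$ is a minimizer for $B_1$.

Taking $B_1=B_2=B$, we see that the minimizers for $B$ are closed under meets. By compactness there is a least one, and we define it to be $\gamma_B$. This choice is preserved by isomorphisms.

For general $B_1,B_2$ as above, it follows that $\gamma_{B_1}\le\gamma_{B_2}$. Also $\chi_{B_1}\le\chi_{B_2}$, and the distance between comparable points is their difference in rank. By (7),

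$$J(B_1,B_2)=\int\big(e_{\gamma_{B_1}}-e_{\gamma_{B_2}}\big)\,dt=0. \tag{8}$$

This passage from order and balance to distance is the device of Crandall and Tartar (1980).

Finally, let $B$ and $B'$ be arbitrary. The integrand of $J(B,B')$ is bounded in absolute value by $|e_{\gamma_B}|+|e_{\gamma_{B'}}|$, so it is integrable. With the notation of the Parallel Lemma, consider the sequence of blocks

$$[a,b],\quad[a,q],\quad[p,q],\quad[p',q'],\quad[a',q'],\quad[a',b'].$$

For the middle pair, both distances in $J$ equal $\Delta$ at all times. For the other consecutive pairs, $J$ vanishes by (8). By (5), the five distances between consecutive step paths add up to exactly $d(\chi_B(t),\chi_{B'}(t))$. The five distances between consecutive continuous paths add up to at least $d(\gamma_B(t),\gamma_{B'}(t))$. Hence $J(B,B')\le0$. ∎

We now drop the standing assumptions of this section.

**Theorem 2.** *Let $M$ be a proper geodesic space with no conical bicombing. Then there is an inverter in the constrained setting. If $M$ has finite dimension, there is one in the unconstrained setting.*

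**Proof.** By Theorem 1, some $F=c^TD$ has exactly two minimizers $P$ and $Q$. These are also the minimizers of the coercive function $F+\rho(\cdot,P)+\rho(\cdot,Q)$, so $\{P,Q\}$ is enforceable. By projection, the pairs $(p_j,q_j)$ with $p_j\ne q_j$ are equivalent switches. Take one of them as $(a_0,b_0)$.

Suppose there is no inverter. Then (6) holds: in the constrained setting with $k=1$, by the Segment Lemma, and in the unconstrained setting because the dimension is finite. Associate the block $B_j=[p_j,q_j]$ with new facility $j$, and the block $[v_i,v_i]$ with existing facility $i$. Put $X(t)=(\gamma_{B_j}(t))_j$.

At every time the step paths form $P$ or $Q$, and so have cost $\min F$. Summing the inequality of the Motion Lemma over the links, with weights $c_h$, gives

$$\int_{\mathbb R}\big[F(X(t))-\min F\big]\,dt\le0.$$

The integrand is continuous and nonnegative, so every $X(t)$ is optimal. But $X(t)$ is continuous and has limits $P$ and $Q$. There is therefore a third optimal solution, a contradiction. ∎

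## 4. Algorithmic Consequences

Since $M$ is arbitrary, we must say how a problem is presented. We fix a finite set $V\subset M$ of possible existing locations and a tolerance $\epsilon>0$. The input consists of a pattern with existing facilities in $V$, together with rational coefficients. An algorithm may contain finite tables that depend on $M$, $V$ and $\epsilon$.

Write $|c|=\sum c_h$, and let $\mathbf 1$ be the vector of ones. For a feasible instance of **PMM** with optimal value $\mathrm{opt}(L)$, an *$\epsilon$-estimate* is a number between

$$\mathrm{opt}(L+\epsilon\mathbf 1)-\epsilon|c|\quad\text{and}\quad\mathrm{opt}(L)+\epsilon|c|.$$

For **PU** this is simply a number within $\epsilon|c|$ of the optimal value.

**Theorem 3.** *Let $M$ be a proper geodesic space.*

*(a) Suppose $M$ has a conical bicombing, and fix any finite $V$ and $\epsilon>0$. For each pattern one can construct in polynomial time a rational linear system, in $Z$ and auxiliary variables, with $O(n+H)$ variables and constraints. Every $Z\in\mathcal Z$ extends to a solution. From any rational solution one obtains in polynomial time locations $X$ with $D(X)\le Z+\epsilon\mathbf 1$. In particular, $\epsilon$-estimates for* **PMM** *and* **PU** *can be computed in polynomial time.*

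*(b) Suppose $M$ has no conical bicombing. Then there are a finite $V$ and an $\epsilon>0$ for which computing $\epsilon$-estimates for* **PMM** *is NP-hard. If $M$ has finite dimension, the same is true of* **PU**, *and it is also NP-hard to approximate the optimal value of* **PU** *within some constant factor greater than one.*

**Proof.** (a) Put $\eta=\epsilon/5$. We first confine the facilities to a ball. Fix $o\in M$ and $R>0$. For $x\in M$ put $s=d(o,x)$, $\lambda=R/(R+s)$ and $\pi(x)=\sigma_{ox}(\lambda)$. Then $d(o,\pi(x))\le R$ and $d(x,\pi(x))\le s^2/R$. If $x'$ has corresponding values $s'\ge s$ and $\lambda'$, then $(\lambda-\lambda')s\le(1-\lambda')(s'-s)$. So (1) gives

$$d(\pi(x),\pi(x'))\le(\lambda-\lambda')s+\lambda'd(x,x')\le d(x,x').$$

Choose $R$ so that $\pi$ moves each point of $V$ by at most $\eta$. Choose a finite set $S\supset V$ that comes within $\eta$ of every point of the ball of radius $R$ about $o$. Then for each $X$ there is $X'\in S^n$ with $D(X')\le D(X)+2\eta\mathbf 1$.

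Fix rational costs $\hat d$ on $S^2$ with $d-3\eta\le\hat d\le d-2\eta$. The system has a probability vector $\mu_j$ on $S$ for each new facility. For each link it has a transportation plan between the measures at the two ends. It requires that $Z\ge0$ and that the plan for link $h$ have $\hat d$-cost at most $z_h$. Unit masses at the entries of $X'$ show that every $Z\in\mathcal Z$ extends to a solution.

Conversely, a solution has $W\le z_h+3\eta$ across each link. Round each $\mu_j$ to a probability vector with a fixed, sufficiently large denominator, which moves it by at most $\eta$ in $W$. There are finitely many such vectors, so their barycenters can be stored in a table. These barycenters give $D(X)\le Z+5\eta\mathbf 1$. Finally, the minimum of $c^TZ$ subject to the system and $Z\le L$ is an $\epsilon$-estimate.

(b) By Theorem 2 there is an inverter $(a,b)$ in the appropriate setting. Let $\ell=d(a,b)$. The function

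$$f(x,y)=\rho\big((x,y),\{(a,b),(b,a)\}\big)+d(x,\{a,b\})+d(y,\{a,b\})$$

belongs to $\mathcal C_2$. Moving an argument to the nearer of $a$ and $b$ does not increase $f$. On $\{a,b\}^2$, its value is $\ell$ for equal arguments and $0$ otherwise. Thus, for a graph with $e$ edges and maximum cut $e^*$,

$$\min_X\sum_{\text{edges }ij}f(x_i,x_j)=\ell\,(e-e^*).$$

Given $\eta>0$, choose a cost function $F$ and a constant $C$ with

$$\big|\min_YF(x,y,Y)-C-f(x,y)\big|\le\eta\quad\text{for all }x,y. \tag{9}$$

Let $V$ be the set of existing locations in $F$. Take a new facility for each vertex of the graph, and a copy of $F$, with its own auxiliary facilities $Y$, for each edge. The minimum total cost is within $\eta e$ of $Ce+\ell(e-e^*)$.

We may make the data rational at the price of a further error $\eta e$. Indeed, the minimum is $O(e)$, so it suffices to change the weights of $F$ by small factors and its limits by small amounts. The total weight of the instance is a fixed multiple of $e$.

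In the unconstrained setting this is an instance of **PU**. In the constrained setting we use the identity

$$(d(x,y)-l)^+=\min\{d(w,y):d(x,w)\le l\},$$

which holds in a geodesic space. With one more facility for each term, we obtain a feasible instance of **PMM** with the same value. Raising its limits by $\epsilon$ lowers the value by at most $\epsilon|c|$.

In either case, for sufficiently small $\eta$ and then sufficiently small $\epsilon$, an $\epsilon$-estimate determines $e^*$ to within $e/1000$. Only rational approximations of $C$ and $\ell$ are needed. Since $e^*\ge e/2$, this is NP-hard by the theorem of Håstad (2001) that approximating the maximum cut within any factor below $17/16$ is NP-hard. The optimal values are $O(|c|)$, so the assertion about constant factors follows. ∎

Part (a) applies to every instance of **PM** whose functions are built from constants, nonnegatively weighted sums and maxima. One puts our system in place of the separation conditions in the linear program of EFLT. The program then gives a lower bound, together with locations that realize its distances to within $\epsilon$.

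Theorem 2 also has a consequence that involves no assumption about complexity.

**Corollary.** *Let $M$ be a proper geodesic space of finite dimension. Suppose that, for every instance of* **PU**, *the optimal value equals the infimum of $c^TZ$ under the transport conditions. Then $M$ has a conical bicombing, and the transport conditions give an equivalent formulation of every instance of* **PM**.

**Proof.** If there is no conical bicombing, apply the construction above to a triangle, with $\eta<\ell/6$ in (9). The optimal value is at least $3C+\ell-3\eta$.

In each copy of $F$, take optimal configurations with $(x,y)=(a,b)$ and with $(x,y)=(b,a)$. Give each facility half a unit of mass at each of its two positions. The three shared facilities receive $\frac12(\delta_a+\delta_b)$ from every copy, so these assignments are consistent. Their transport cost is at most $3C+3\eta$, which contradicts the hypothesis. The last assertion follows from Theorem 1. ∎

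## 5. Examples

A conical bicombing contracts $M$ to a point. Hence **PU** is hard to approximate in every noncontractible proper geodesic space of finite dimension. For finite networks, this recovers the dividing line between trees and all others. When shortest paths are unique, (1) is Busemann's convexity condition on those paths.

Contractibility is not sufficient. Let $M$ be the box $[-1,1]^3$ with the corner $(0,1]^3$ removed, under the rectilinear distance. It is geodesic, since two points can be joined through their coordinatewise minimum. Place existing facilities of unit weight at

$$v_1=(0,1,1),\qquad v_2=(1,0,1),\qquad v_3=(1,1,0).$$

The cost of a new facility at $(\xi_1,\xi_2,\xi_3)$ is $\sum_i[2(1-\xi_i)+|\xi_i|]$. Some coordinate must be nonpositive, so the minimum is 4, attained exactly at $v_1,v_2,v_3$. Doubling the first two weights leaves only $v_1$ and $v_2$ optimal. By Theorems 1 and 3, **PU** is hard to approximate in this space. The Gate Lemma shows where the inverter arises: the switch $(v_1,v_2)$ offers no gate to $v_3$, because the point $(1,1,1)$ is missing.

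The results can also be used to prove convexity. Let $M$ be a lattice with a strictly increasing function $r$ that satisfies the identity in (4), and let $d(x,y)=2r(x\vee y)-r(x)-r(y)$. Suppose that $M$ is proper, geodesic and of finite dimension. The function $d$ is submodular on $M^2$. Submodularity survives sums, minimization over variables and limits, so every enforceable set in the unconstrained setting is a sublattice. The set $\{(a,b),(b,a)\}$ is not one. By Theorem 2, $M$ has a conical bicombing. Thus Theorem 3(a) applies to minimax objectives and distance constraints in $M$, although these need not be submodular.

The geodesic assumption cannot be omitted. In a space with two points, **PU** is the minimum cut problem, while $\mathcal Z$ need not be convex. We do not know whether the assumption of finite dimension can be omitted for **PU**. It enters only through the Speed Lemma.

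## Appendix

We prove the Speed Lemma. Let $\phi:\mathbb R^N\to B$ be a term. Regard each of the finitely many terms $\psi$ used in its construction, including $\phi$ itself, as a function on $\mathbb R^N$. By Rademacher's theorem, at almost every $t$ all the Lipschitz functions $r\circ\psi$ are differentiable. Fix such a $t$. The partial derivatives $\lambda_i$ of $r\circ\phi$ at $t$ lie in $[0,1]$. We show that at most $k$ of them are positive.

For $\delta>0$ and $S\subset\{1,\dots,N\}$, write $\psi_S=\psi(t+\delta\mathbf 1_S)$, where $\mathbf 1_S$ is the indicator vector of $S$. For two sets $S,T$ put

$$\alpha^\vee(\psi)=d(\psi_S\vee\psi_T,\ \psi_{S\cup T}),\qquad\alpha^\wedge(\psi)=d(\psi_S\wedge\psi_T,\ \psi_{S\cap T}).$$

Since $\psi$ is nondecreasing, both are differences of ranks. By (4) and differentiability, as $\delta\to0$,

$$\alpha^\vee(\psi)-\alpha^\wedge(\psi)=r(\psi_{S\cup T})+r(\psi_{S\cap T})-r(\psi_S)-r(\psi_T)=o(\delta). \tag{10}$$

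We claim that both quantities are $o(\delta)$, and argue by induction on the construction. They vanish under rule i and are unchanged by rule iii. If $\psi=\psi'\vee\psi''$, then

$$\alpha^\vee(\psi)\le\alpha^\vee(\psi')+\alpha^\vee(\psi''),$$

because joins can be regrouped and are 1-Lipschitz in each argument. So $\alpha^\vee(\psi)=o(\delta)$, and (10) gives the same for $\alpha^\wedge(\psi)$. The case of a meet is dual. This proves the claim.

Suppose $\lambda_i>0$ for all $i$ in a set $K$ of size $k+1$. Put

$$y_i=\phi_{\{i\}},\qquad y=\bigvee_{i\in K}y_i,\qquad z_i=\bigvee_{j\in K\setminus\{i\}}y_j .$$

By repeated use of the claim, $y$ and $z_i$ are within $o(\delta)$ of $\phi_K$ and $\phi_{K\setminus\{i\}}$, respectively. Hence $r(y)-r(z_i)=\lambda_i\delta+o(\delta)$. Fix $\delta$ so small that $z_i<y$ for every $i\in K$.

Consider the continuous map

$$\prod_{i\in K}[z_i,y]\to B,\qquad(x_i)\mapsto\bigwedge_{i\in K}x_i .$$

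For a given $i$, let $w=\bigwedge_{j\ne i}x_j$. Then $y_i\le w\le y$, so $z_i\vee w=y$. By the modular law,

$$z_i\vee(w\wedge x_i)=(z_i\vee w)\wedge x_i=x_i.$$

Thus each $x_i$ can be recovered from the image, and the map is injective. Each factor contains a shortest path of positive length from $z_i$ to $y$. The product of these paths gives an embedded copy of $[0,1]^{k+1}$, which contradicts (6).

Consequently $\sum_i\lambda_i\le k$ almost everywhere. By Fubini's theorem and continuity,

$$r(\phi(t+s\mathbf 1))-r(\phi(t))\le ks\quad\text{for all }t\text{ and all }s\ge0.$$

Since $\phi$ is nondecreasing, the left side equals $d(\phi(t),\phi(t+s\mathbf 1))$. ∎

## References

BASSO, G. 2020. Extending and Improving Conical Bicombings. arXiv:2005.13941.

BIRKHOFF, G. 1967. *Lattice Theory*, 3rd ed. American Mathematical Society, Providence, R.I.

CHEKURI, C., S. KHANNA, J. NAOR AND L. ZOSIN. 2004. A Linear Programming Formulation and Approximation Algorithms for the Metric Labeling Problem. *SIAM J. Discrete Math.* **18**, 608–625.

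CHEPOI, V. 1996. A Multifacility Location Problem on Median Spaces. *Discrete Appl. Math.* **64**, 1–29.

COHEN, D. A., M. C. COOPER, P. G. JEAVONS AND A. A. KROKHIN. 2006. The Complexity of Soft Constraint Satisfaction. *Artif. Intell.* **170**, 983–1016.

CRANDALL, M. G., AND L. TARTAR. 1980. Some Relations Between Nonexpansive and Order Preserving Mappings. *Proc. Amer. Math. Soc.* **78**, 385–390.

DEARING, P. M., R. L. FRANCIS AND T. J. LOWE. 1976. Convex Location Problems on Tree Networks. *Opns. Res.* **24**, 628–642.

DESCOMBES, D. 2016. Asymptotic Rank of Spaces With Bicombings. *Math. Z.* **284**, 947–960.

DESCOMBES, D., AND U. LANG. 2015. Convex Geodesic Bicombings and Hyperbolicity. *Geom. Dedicata* **177**, 367–384.

DRESS, A. W. M., AND R. SCHARLAU. 1987. Gated Sets in Metric Spaces. *Aequationes Math.* **34**, 112–120.

DVOŘÁK, M., AND V. KOLMOGOROV. 2021. Generalized Minimum 0-Extension Problem and Discrete Convexity. arXiv:2109.10203.

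ERKUT, E., R. L. FRANCIS, T. J. LOWE AND A. TAMIR. 1989. Equivalent Mathematical Programming Formulations of Monotonic Tree Network Location Problems. *Opns. Res.* **37**, 447–461.

ES-SAHIB, A., AND H. HEINICH. 1999. Barycentre canonique pour un espace métrique à courbure négative. *Séminaire de Probabilités XXXIII*, 355–370.

FRANCIS, R. L., T. J. LOWE AND H. D. RATLIFF. 1978. Distance Constraints for Tree Network Multifacility Location Problems. *Opns. Res.* **26**, 570–596.

HAETTEL, T., N. HODA AND H. PETYT. 2023. $\ell^p$ Metrics on Cell Complexes. arXiv:2302.03801.

HAIDEN, F., L. KATZARKOV, M. KONTSEVICH AND P. PANDIT. 2017. Semistability, Modular Lattices, and Iterated Logarithms. arXiv:1706.01073.

HÅSTAD, J. 2001. Some Optimal Inapproximability Results. *J. ACM* **48**, 798–859.

HIRAI, H. 2016. Discrete Convexity and Polynomial Solvability in Minimum 0-Extension Problems. *Math. Programming* **155**, 1–55.

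KARZANOV, A. V. 1998. Minimum 0-Extensions of Graph Metrics. *Eur. J. Combin.* **19**, 71–101.

KARZANOV, A. V. 2004. Hard Cases of the Multifacility Location Problem. *Discrete Appl. Math.* **143**, 368–373.

KOLEN, A. 1982. *Location Problems on Trees and in the Rectilinear Plane.* Mathematisch Centrum, Amsterdam.

LELLMANN, J., E. STREKALOVSKIY, S. KOETTER AND D. CREMERS. 2013. Total Variation Regularization for Functions With Values in a Manifold. *Proc. IEEE International Conference on Computer Vision.*

MANOKARAN, R., J. NAOR, P. RAGHAVENDRA AND R. SCHWARTZ. 2008. SDP Gaps and UGC Hardness for Multiway Cut, 0-Extension, and Metric Labeling. *Proc. 40th ACM Symposium on Theory of Computing*, 11–20.

NAVAS, A. 2013. An $L^1$ Ergodic Theorem With Values in a Non-Positively Curved Space via a Canonical Barycenter Map. *Ergodic Theory Dynam. Systems* **33**, 609–623.

TANSEL, B. C., R. L. FRANCIS AND T. J. LOWE. 1983. Location on Networks: A Survey. *Mgmt. Sci.* **29**, 482–511.

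THAPPER, J., AND S. ŽIVNÝ. 2016. The Complexity of Finite-Valued CSPs. *J. ACM* **63**, Article 37.

TOPKIS, D. M. 1978. Minimizing a Submodular Function on a Lattice. *Opns. Res.* **26**, 305–321.

WEINMANN, A., L. DEMARET AND M. STORATH. 2014. Total Variation Regularization for Manifold-Valued Data. *SIAM J. Imaging Sci.* **7**, 2226–2257.
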